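\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\NN}{\mathbb{N}^{\mathbb{N}}}

\begin{document}

\title{The Neyman-Pearson lemma for two nondominated sublinear expectations}
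\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Sun and Ji showed that an optimal test between two sublinear expectations, if it exists, has the classical likelihood ratio form under two assumptions. These assumptions force one hypothesis to be dominated. We remove both, obtain a necessary and sufficient condition for optimality, and find the sharp threshold below which the likelihood ratio form is guaranteed to be nontrivial. For expectations continuous from below, we then prove that an optimal test exists, and that a countably additive duality formula holds, as soon as the overlap of the two hypotheses is dominated. For analytic hypotheses on a Polish space, we prove that this is the weakest condition on the polar sets which guarantees either conclusion.

\section{Introduction}

A randomized test between two probability measures $P$ and $Q$ is a measurable function $X$ with values in $[0,1]$. Its Type I error is $E_P[X]$ and its Type II error is $E_Q[1-X]$. The Neyman-Pearson lemma makes three assertions about minimizing the second error when the first is at most $\alpha$. An optimal test exists; every optimal test thresholds the likelihood ratio; and a test of this form with the right size is optimal.

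Many authors have asked what remains true for composite hypotheses and nonlinear expectations. Baumann \cite{Bau} found least favorable hypotheses among finitely additive set functions. Landers and Rogge \cite{LR} obtained most powerful tests for undominated null hypotheses. Huber and Strassen \cite{HS} treated 2-alternating capacities. In the presence of a reference measure, the form of optimal tests was found by Cvitani\'c and Karatzas \cite{CK}, Rudloff and Karatzas \cite{RK} and Gushchin \cite{Gus}, and by Sun and Ji \cite{SJ2} for convex expectations. Recently, Larsson, Ramdas and Ruf \cite{LRR} expressed the minimax risk of arbitrary hypotheses through finitely additive measures, and suspected that it need not be attained. Klein and K\"ostenberger \cite{KK} kept countable additivity for a class of nondominated models by enlarging the $\sigma$-field.

The work closest to ours is Sun and Ji \cite{SJ}. They consider sublinear expectations $\rho_1,\rho_2$ on an arbitrary measurable space, under two assumptions (H1) and (H2) recalled in Section 2. Supposing that an optimal test exists, they prove that it is a likelihood ratio test between the countably additive parts of two finitely additive probabilities. This is the second of the three classical assertions. They prove existence when both hypotheses have a reference measure.

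As we shall see, (H1) itself provides a reference measure for one of the hypotheses. Our aim is to obtain all three assertions when neither has one.

Like \cite{SJ}, we use the Mazur-Orlicz theorem and the Yosida-Hewitt decomposition, but we apply them to both hypotheses at once. This gives the likelihood ratio form with no assumption, as part of a necessary and sufficient condition, together with an estimate for nearly optimal tests (Theorem \ref{main}). The form is nontrivial whenever
\[
\frac{\alpha}{1-d_1}+\frac{\gamma}{1-d_2}<1,
\]
where $\gamma$ is the optimal Type II error and $d_i<1$ is the mass which can escape to infinity under $\rho_i$. This threshold is sharp.

We then turn to existence. We say that the overlap of the hypotheses is dominated if there is a probability measure each of whose null sets is the union of a $\rho_1$-polar set and a $\rho_2$-polar set. For expectations continuous from below, this condition is strictly weaker than (H1). It yields an optimal test and a duality formula involving only measures (Theorem \ref{exist}). The harder result is the converse, for analytic families and Borel tests (Theorem \ref{converse}): if the overlap is not dominated, then each conclusion fails for some pair of hypotheses absolutely continuous with respect to the given ones.

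Section 2 states the problem. Section 3 gives the representation of optimal tests and shows its sharpness. Section 4 deals with existence, and ends with an application to volatility uncertainty.

\section{Problem Formulation}

Let $(\Omega,\mathcal F)$ be a measurable space, $\cX$ the space of bounded measurable functions with the supremum norm, and $\cT=\{X\in\cX\mid 0\le X\le1\}$ the set of tests. All subsets of $\Omega$ considered are measurable, and $\mathbb N=\{1,2,\dots\}$. A \emph{charge} is a bounded finitely additive set function, and a \emph{measure} is a nonnegative countably additive charge. The integral with respect to a charge $m$ is written $E_m$.

\begin{definition}
A sublinear expectation is a monotone, subadditive and positively homogeneous map $\rho:\cX\to\mathbb R$ with $\rho(c)=c$ for constants $c$. It is generated by a family $\cM$ of probability measures if $\rho=\sup_{P\in\cM}E_P$. A set $N$ is $\rho$-polar if $\rho(I_N)=0$.
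\end{definition}

Fix sublinear expectations $\rho_1,\rho_2$ and a level $\alpha\in(0,1)$. Let $\mathcal P$ and $\mathcal Q$ be the sets of charges whose integrals lie below $\rho_1$ and $\rho_2$ respectively. Their elements are finitely additive probabilities.

\begin{problem}\label{prob}
Minimize $\rho_2(1-X)$ over $\cX_\alpha=\{X\in\cT\mid\rho_1(X)\le\alpha\}$.
\end{problem}

We denote the infimum by $\gamma$ and call a minimizer an \emph{optimal test}.

We use the following facts about the vector lattice of charges (see \cite{YH} and \cite{BR}). For $m,m'\ge0$, we have $(m\wedge m')(\Omega)=\inf_A[m(A^c)+m'(A)]$. Every charge is uniquely a sum $m=m_c+m_p$, where $m_c$ is countably additive and no nonzero measure lies below $|m_p|$. The maps $m\mapsto m_c$ and $m\mapsto m_p$ are linear and preserve the lattice operations. For $m\ge0$, $m_c(A)$ is the infimum of $\sum_km(B_k)$ over countable partitions $(B_k)$ of $A$. Consequently,
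\begin{equation}\label{pure}
m_p(\Omega)=\sup_{A_n\downarrow\emptyset}\lim_n m(A_n).
\end{equation}
Accordingly, we set
\[
d_i=\sup_{A_n\downarrow\emptyset}\lim_n\rho_i(I_{A_n}),\qquad i=1,2.
\]

The assumptions of \cite{SJ} are that, for every sequence $A_n\downarrow\emptyset$,

(H1) $\rho_1(I_{A_n})\to0$ or $\rho_2(I_{A_n})\to0$;

(H2) $\lim_n\rho_1(I_{A_n})<1$ and $\lim_n\rho_2(I_{A_n})<1$.

\begin{lemma}\label{control}
Let $w:\cX\to\mathbb R$ be monotone and sublinear, with $w(I_{A_n})\to0$ whenever $A_n\downarrow\emptyset$. Then there is a probability measure $R$ such that $R(N)=0$ implies $w(I_N)=0$.
\end{lemma}

\begin{proof}
By the Hahn-Banach theorem, $w$ is the supremum of the $E_m\le w$. These charges are nonnegative, uniformly bounded and uniformly countably additive. By the Bartle-Dunford-Schwartz theorem \cite[IV.9.1--2]{DS}, such a family is absolutely continuous with respect to a single finite measure.
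\end{proof}

\begin{remark}\label{H1dom}
Under (H1), one of $\rho_1,\rho_2$ satisfies the hypothesis of Lemma \ref{control}, and so has a reference measure. Indeed, if the hypothesis failed for $\rho_1$ along $A_n$ and for $\rho_2$ along $A_n'$, then $A_n\cup A_n'\downarrow\emptyset$ would violate (H1).
\end{remark}

\section{Properties and representation of optimal tests}

In this section $\rho_1$ and $\rho_2$ are arbitrary, and an optimal test need not exist.

\subsection{Properties of optimal tests}

We start with a version of the finitely additive duality of \cite{Bau,LRR}.

\begin{lemma}\label{mult}
There exist $\lambda\in[0,\infty)$, $P\in\mathcal P$ and $Q\in\mathcal Q$ such that
\begin{equation}\label{lag}
\inf_{X\in\cT}\{\lambda E_P[X]+E_Q[1-X]\}=\inf_{X\in\cT}\{\lambda\rho_1(X)+\rho_2(1-X)\}=\gamma+\lambda\alpha.
\end{equation}
\end{lemma}

\begin{proof}
The function $v(a)=\inf\{\rho_2(1-X)\mid X\in\cT,\ \rho_1(X)\le a\}$ is finite, convex and nonincreasing on $[0,1]$. Let $-\lambda\le0$ be a subgradient at $\alpha$. For every test $X$,
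\[
\rho_2(1-X)\ge v(\rho_1(X))\ge\gamma-\lambda(\rho_1(X)-\alpha).
\]
This gives ``$\ge$'' in the second equality, and restricting to $\cX_\alpha$ gives ``$\le$''.

The Mazur-Orlicz theorem \cite[Chapter I, Lemma 1.6]{Sim} states that a sublinear functional has a linear minorant with the same infimum on a given nonempty convex set. Apply it to $S(Y,Z)=\lambda\rho_1(Y)+\rho_2(Z)$ and $C=\{(X,1-X)\mid X\in\cT\}$. The minorant $L$ satisfies $L(\cdot,0)\le\lambda\rho_1$ and $L(0,\cdot)\le\rho_2$. Hence $L(Y,Z)=\lambda E_P[Y]+E_Q[Z]$ with $P\in\mathcal P$ and $Q\in\mathcal Q$, where $P$ is arbitrary if $\lambda=0$.
\end{proof}

Fix such a triple $(\lambda,P,Q)$ and put
\[
K=P_c+Q_c,\qquad G=\frac{dP_c}{dK},\qquad H=\frac{dQ_c}{dK},\qquad r=Q_p-\lambda P_p.
\]
The deviation of a test $X$ from the likelihood ratio form is measured by
\[
\Delta(X)=\int\big[(H-\lambda G)^+(1-X)+(H-\lambda G)^-X\big]\,dK.
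\]

\begin{proposition}\label{ident}
For every $X\in\cX_\alpha$,
\begin{equation}\label{id}
\begin{split}
\rho_2(1-X)-\gamma={}&\Delta(X)+E_{r^+}[1-X]+E_{r^-}[X]\\
&+\big(\rho_2(1-X)-E_Q[1-X]\big)+\lambda\big(\alpha-E_P[X]\big),
\end{split}
\end{equation}
and the five terms on the right are nonnegative.
\end{proposition}

\begin{proof}
Let $m=Q-\lambda P$ and $\eta=Q\wedge\lambda P$, so that $Q=\eta+m^+$ and $\lambda P=\eta+m^-$. For every test $X$,
\[
\lambda E_P[X]+E_Q[1-X]=\eta(\Omega)+E_{m^+}[1-X]+E_{m^-}[X].
\]
Since $m^+\wedge m^-=0$, the sum of the last two terms has infimum $0$ over $\cT$. By (\ref{lag}), $\eta(\Omega)=\gamma+\lambda\alpha$. Moreover, $m^\pm=(Q_c-\lambda P_c)^\pm+r^\pm$. Substituting these identities gives (\ref{id}). The last two terms of (\ref{id}) are nonnegative because $Q\in\mathcal Q$ and $E_P[X]\le\rho_1(X)\le\alpha$.
\end{proof}

\subsection{Representation of optimal tests}

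We can now state our first main result.

\begin{theorem}\label{main}
Let $\rho_1$ and $\rho_2$ be any two sublinear expectations.

(i) Every $X\in\cX_\alpha$ satisfies $\Delta(X)\le\rho_2(1-X)-\gamma$.

(ii) A test $X^*\in\cX_\alpha$ is optimal if and only if
\begin{gather}
X^*=I_{\{H>\lambda G\}}+BI_{\{H=\lambda G\}}\quad K\text{-a.e. for some }B\in\cT,\label{form}\\
E_{r^+}[1-X^*]=E_{r^-}[X^*]=0,\notag\\
E_Q[1-X^*]=\rho_2(1-X^*),\qquad\lambda(\alpha-E_P[X^*])=0.\label{slack}
\end{gather}

(iii) If $d_1,d_2<1$, then $P_c$ and $Q_c$ are nonzero. The probability measures $P^c=P_c/P_c(\Omega)$ and $Q^c=Q_c/Q_c(\Omega)$ and the set $T=\{H=\lambda G\}$ satisfy
\begin{equation}\label{tie}
\min\{P^c(T),Q^c(T)\}\le\frac{\alpha}{1-d_1}+\frac{\gamma}{1-d_2}.
\end{equation}
In particular, if the right side is less than $1$, then all optimal tests coincide with one indicator function a.e. on a set of positive $K$-measure.
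\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Proposition \ref{ident}, since (\ref{form}) is equivalent to $\Delta(X^*)=0$.

For (iii), formula (\ref{pure}) gives $P_c(\Omega)\ge1-d_1$ and $Q_c(\Omega)\ge1-d_2$. The restrictions of $P^c$ and $Q^c$ to $T$ are proportional. Let $\eta$ be the smaller one. For $X\in\cX_\alpha$,
\[
\eta(\Omega)\le E_{P^c}[X]+E_{Q^c}[1-X]\le\frac{\alpha}{1-d_1}+\frac{\rho_2(1-X)}{1-d_2}.
\]
Taking the infimum over $X$ gives (\ref{tie}).
\end{proof}

Whenever $P_c$ and $Q_c$ are nonzero, (\ref{form}) is the formula in the main theorem of \cite{SJ}, with the constant $\kappa=Q_c(\Omega)/(\lambda P_c(\Omega))\in(0,\infty]$. Thus (H1) is not needed for that formula. A weaker form of (H1) has another use: it removes all finitely additive objects from the criterion.

(H1$'$) Whenever $A_n\downarrow\emptyset$, there are $B_n\subset A_n$ with $\rho_1(I_{B_n})+\rho_2(I_{A_n\setminus B_n})\to0$.

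Under (H1) one can take $B_n=A_n$ or $B_n=\emptyset$. Example \ref{exG} satisfies (H1$'$) although neither hypothesis is dominated.

\begin{corollary}\label{ca}
Under (H1$'$), a test $X^*\in\cX_\alpha$ is optimal if and only if it satisfies (\ref{form}), $E_{Q_c}[1-X^*]=\rho_2(1-X^*)$ and $\lambda(\alpha-E_{P_c}[X^*])=0$.
\end{corollary}

\begin{proof}
If $A_n\downarrow\emptyset$, then $(P_p\wedge Q_p)(A_n)\le P(B_n)+Q(A_n\setminus B_n)\to0$. So $P_p\wedge Q_p$ is a measure, and hence is zero. Therefore $r^+=Q_p$ and $r^-=\lambda P_p$. The right side of (\ref{id}) becomes
\[
\Delta(X)+\big(\rho_2(1-X)-E_{Q_c}[1-X]\big)+\lambda\big(\alpha-E_{P_c}[X]\big),
\]
which is a sum of three nonnegative terms.
\end{proof}

\begin{remark}
Parts (i) and (ii) extend to convex expectations, that is, monotone convex maps with $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. In Lemma \ref{mult}, the Hahn-Banach theorem now gives an affine minorant of the continuous convex function $S$ with the same infimum on $C$. By monotonicity and translation invariance, it can be written $\lambda\ell_1(Y)+\ell_2(Z)$, where $\ell_1=E_P-a_1\le\rho_1$ and $\ell_2=E_Q-a_2\le\rho_2$, with finitely additive probabilities $P,Q$ and constants $a_i$. The rest of the proof is unchanged, with $\ell_1,\ell_2$ in place of $E_P,E_Q$ in (\ref{lag}), (\ref{id}) and (\ref{slack}). The reference measure, continuity and closedness assumptions of \cite{SJ2} are not used.
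\end{remark}

\begin{remark}
If $\rho_1,\rho_2$ are generated by probability measures, then (H2) is equivalent to $d_1,d_2<1$. Indeed, let $d_i=1$. For each $k$ choose $A^k_n\downarrow\emptyset$ and generating measures $P_{k,n}$ with $P_{k,n}(A_n^k)>1-1/k$. Let the probability measure $R$ dominate all $P_{k,n}$, and choose $n_k$ with $R(A^k_{n_k})\le2^{-k}$. The sets $C_j=\bigcup_{k\ge j}A^k_{n_k}$ decrease to an $R$-null set $C$. Hence $\rho_i(I_{C_j\setminus C})=1$ for all $j$, and (H2) fails.
\end{remark}

For general sublinear expectations, the next example shows that (H2) cannot replace $d_1,d_2<1$ in (iii), even under (H1). The reason is that a pure part need not have full mass along a single sequence $A_n\downarrow\emptyset$, as is supposed in \cite{SJ}.

\begin{example}
Let $\Omega=\mathbb R$ with its Borel sets, and enumerate the rationals as $(q_k)$. Let $U_k$ be the $\{0,1\}$-valued charge of an ultrafilter containing all comeager sets and all neighborhoods of $q_k$. Put $Q=\sum_k2^{-k}U_k$, $\rho_2=E_Q$ and $\rho_1=E_P$, where $P$ is any probability measure. If $A_n\downarrow\emptyset$, some $A_n^c$ is comeager in an interval, so $U_k(A_n)=0$ for some $k$. Thus (H1) and (H2) hold.

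However, every finite measure vanishes on some comeager set, so $Q_c=0$. Moreover, given any probability measure $K'$, take a comeager set $C$ with $(P+K')(C)=0$. The test $I_C+\alpha I_{C^c}$ is optimal and equals $\alpha$, $K'$-a.s.
\end{example}

Gushchin \cite{Gus} observed that a maximin test may be purely randomized. The following example shows that this can happen for all parameters at or beyond the threshold of (iii), with $0<\gamma<1-\alpha$.

\begin{example}\label{sharp}
Let $\alpha<\beta<1$ and $\delta_1,\delta_2\in[0,1)$ satisfy
\[
\frac{\alpha}{1-\delta_1}+\frac{1-\beta}{1-\delta_2}\ge1.
\]
There are countable families of probability measures on a countable set for which $d_i\le\delta_i$, $\gamma=1-\beta$, and the unique optimal test takes all its values in $(0,1)$.
\end{example}

\begin{proof}
Put $x=\min\{\beta,\alpha/(1-\delta_1)\}\in[\alpha,\beta]$. Then $\alpha/x\ge1-\delta_1$ and $(1-\beta)/(1-x)\ge1-\delta_2$. Let $\Omega$ consist of $x$ and the rationals in $(0,1)$, with all subsets measurable. For $u<v$ in $\Omega$ and $c\in[u,v]$, let $\pi^c_{u,v}$ be the probability measure on $\{u,v\}$ with mean $c$. Choose $u_m<\alpha$ and $v_m>\beta$ in $\Omega$ with $u_m\to0$ and $v_m\to1$. Put $P_m=\pi^\alpha_{u_m,x}$ and $Q_m=\pi^\beta_{x,v_m}$, so that
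\begin{equation}\label{atom}
P_m(\{x\})\to\frac\alpha x,\qquad Q_m(\{x\})\to\frac{1-\beta}{1-x}.
\end{equation}
Enumerate all the $\pi^\alpha_{u,v}$ as $(P'_n)$ and all the $\pi^\beta_{u,v}$ as $(Q'_n)$. Let $\rho_1$ and $\rho_2$ be generated respectively by
\[
(1-2^{-n})P_m+2^{-n}P_n'\quad\text{and}\quad(1-2^{-n})Q_m+2^{-n}Q_n',\qquad m,n\in\mathbb N.
\]
By (\ref{atom}), for each $\varepsilon>0$ there is a finite set $F$ with $\rho_i(I_{F^c})\le\delta_i+\varepsilon$. Hence $d_i\le\delta_i$.

The test $X_0(\omega)=\omega$ has errors $\alpha$ and $1-\beta$. Let $X\in\cX_\alpha$ satisfy $\rho_2(1-X)\le1-\beta$. We show that $Y=X-X_0$ vanishes. Letting $n\to\infty$ gives $E_{P_m}[X]\le\alpha$ and $E_{Q_m}[1-X]\le1-\beta$. By (\ref{atom}), this forces $X(x)=x$, and then both inequalities become equalities as $m\to\infty$. Letting $m\to\infty$ with $n$ fixed, we get
\[
E_{P'_n}[Y]\le0\le E_{Q'_n}[Y]\quad\text{for all }n.
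\]
Since $Y(u_m)\ge-u_m$, the measures $\pi^\alpha_{u_m,\omega}$ give $Y(\omega)\le0$ for $\omega\ge\alpha$. Likewise, the $\pi^\beta_{\omega,v_m}$ give $Y(\omega)\ge0$ for $\omega\le\beta$. In particular, $Y(c)=0$ for a rational $c\in(\alpha,\beta)$. Now $\pi^\alpha_{\omega,c}$ gives $Y(\omega)\le0$ for $\omega<\alpha$, and $\pi^\beta_{c,\omega}$ gives $Y(\omega)\ge0$ for $\omega>\beta$. Thus $Y=0$.
\end{proof}

\section{Existence of optimal tests}

From now on, $\rho_1$ and $\rho_2$ are \emph{continuous from below}: if $X_n\uparrow X$ in $\cX$, then $\rho_i(X_n)\uparrow\rho_i(X)$. This holds whenever they are generated by probability measures. It implies that $A\mapsto\rho_i(I_A)$ is countably subadditive, and that $\rho_i(\liminf X_n)\le\liminf\rho_i(X_n)$ for uniformly bounded sequences.

\begin{definition}
A set splits if it is the union of a $\rho_1$-polar set and a $\rho_2$-polar set.
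\end{definition}

On such a set the hypotheses can be told apart without error. Subsets and countable unions of sets that split also split. Domination of the overlap is the following assumption.

(D) There is a probability measure $R$ such that every $R$-null set splits.

\subsection{A sufficient condition}

For $\lambda\ge0$ and $Z\in\cX$, define
\begin{equation}\label{w}
\begin{split}
w_\lambda(Z)&=\inf\{\lambda\rho_1(Y_1)+\rho_2(Y_2)\mid 0\le Y_1,Y_2\in\cX,\ Y_1+Y_2\ge Z\}\\
&=\inf_{X\in\cT}\{\lambda\rho_1(XZ^+)+\rho_2((1-X)Z^+)\}.
\end{split}
\end{equation}
To see that the infima agree, take $X=Y_1/(Y_1+Y_2)$, with $0/0=0$. By the first expression, $w_\lambda$ is monotone and sublinear.

Clearly (D) holds if either hypothesis has a reference measure. It also follows from (H1$'$).

\begin{proposition}\label{H1D}
(H1$'$) implies (D).
\end{proposition}

\begin{proof}
Lemma \ref{control} applies to $w_1$ and gives a probability measure $R$. If $R(N)=0$, choose tests $X_n$ with $\rho_1(X_nI_N)+\rho_2((1-X_n)I_N)\le2^{-n}$. The sets $B_n=N\cap\{X_n\ge1/2\}$ satisfy $\rho_1(I_{B_n})+\rho_2(I_{N\setminus B_n})\le2^{1-n}$. Hence $\limsup B_n$ is $\rho_1$-polar and $\limsup(N\setminus B_n)$ is $\rho_2$-polar. Their union is $N$.
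\end{proof}

\begin{lemma}\label{compact}
Under (D), for each sequence of tests $X_n$ there is a test $X^*$ such that, for all $a,b\ge0$ and $0\le Z\in\cX$,
\[
a\rho_1(X^*Z)+b\rho_2((1-X^*)Z)\le\limsup_n\big[a\rho_1(X_nZ)+b\rho_2((1-X_n)Z)\big].
\]
\end{lemma}

\begin{proof}
By weak compactness in $L^2(R)$ and Mazur's lemma, there are convex combinations $Y_n$ of $\{X_k\mid k\ge n\}$ which converge outside an $R$-null set $N$. Write $N$ as a disjoint union $N_1\cup N_2$, where $N_i$ is $\rho_i$-polar. Let $X^*$ equal $\lim Y_n$ outside $N$, $1$ on $N_1$ and $0$ on $N_2$. At every point,
\[
X^*\le\liminf Y_n+I_{N_1},\qquad1-X^*\le\liminf(1-Y_n)+I_{N_2}.
\]
Hence $\rho_1(X^*Z)\le\liminf\rho_1(Y_nZ)$ and $\rho_2((1-X^*)Z)\le\liminf\rho_2((1-Y_n)Z)$. Add these with weights $a,b$ and use convexity.
\end{proof}

Let $\mathcal D$ be the set of pairs $(\lambda,\mu)$, where $\lambda\ge0$ and $\mu$ is a measure such that
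\[
E_\mu[Z]\le\min\{\lambda\rho_1(Z),\rho_2(Z)\}\quad\text{for all }0\le Z\in\cX.
\]

\begin{theorem}\label{exist}
Under (D), Problem \ref{prob} has an optimal test, and
\begin{equation}\label{dual}
\gamma=\sup_{(\lambda,\mu)\in\mathcal D}\{\mu(\Omega)-\lambda\alpha\}.
\end{equation}
\end{theorem}

\begin{proof}
For existence, apply Lemma \ref{compact} to a minimizing sequence, with $Z=1$ and $(a,b)=(1,0),(0,1)$.

If $(\lambda,\mu)\in\mathcal D$ and $X\in\cX_\alpha$, then $\mu(\Omega)=E_\mu[X]+E_\mu[1-X]\le\lambda\alpha+\rho_2(1-X)$. This gives ``$\ge$'' in (\ref{dual}). For the reverse inequality, take $\lambda$ from Lemma \ref{mult} and write $w=w_\lambda$. Then $w(1)=\gamma+\lambda\alpha$. By (D), $w(I_N)=0$ when $R(N)=0$, so $w$ is well defined on $L^\infty(R)$.

We claim that $w$ is continuous from below. Let $Z_n\uparrow Z$, and let $X_n$ attain the second infimum in (\ref{w}) for $Z_n$ up to $1/n$. Since $Z_j^+\le Z_n^+$ for $n\ge j$, Lemma \ref{compact} gives a test $X^*$ with
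\[
\lambda\rho_1(X^*Z_j^+)+\rho_2((1-X^*)Z_j^+)\le\lim_nw(Z_n)\quad\text{for all }j.
\]
Letting $j\to\infty$ yields $w(Z)\le\lim_nw(Z_n)$, which proves the claim.

The sublevel sets of $w$ are therefore convex and closed under bounded $R$-a.s. convergence. By the Krein-\v{S}mulian theorem, such sets are $\sigma(L^\infty(R),L^1(R))$-closed (see \cite{Del}). Hence $w$ is the supremum of the functionals $E_\mu\le w$ with $d\mu/dR\in L^1(R)$. Each such $\mu$ is nonnegative because $w$ is monotone, and $(\lambda,\mu)\in\mathcal D$ by (\ref{w}). Evaluating at $Z=1$ finishes the proof.
\end{proof}

\subsection{Necessity for analytic hypotheses}

A particular pair may have an optimal test without (D). For instance, the constant $\alpha$ is optimal whenever $\rho_1=\rho_2$. But (D), like the existence of a reference measure, depends only on the polar sets. We show that it is the weakest sufficient condition of this kind.

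Let $\Omega$ be Polish and $\mathcal F$ its Borel $\sigma$-field. For a Polish space $S$, let $\fM(S)$ be the Polish space of probability measures on $S$ with the weak topology. We use the following facts from \cite{Kec}. The nonempty analytic sets are the continuous images of $\NN$. Analytic sets include the Borel sets, and are stable under countable unions, intersections and products, and under continuous images. The map $\mu\mapsto E_\mu[X]$ is Borel for $X\in\cX$. A real Borel function on a Polish space has a continuous restriction to some dense $G_\delta$ set. Also, by regularity and Urysohn's lemma, mutually singular measures $\mu,\nu$ satisfy
\begin{equation}\label{ury}
\inf\{E_\mu[g]+E_\nu[1-g]\mid g\text{ is a continuous test}\}=0.
\end{equation}

\begin{definition}
A sublinear expectation is analytic if it is generated by an analytic subset of $\fM(\Omega)$. We write $\rho'\ll\rho$ if every $\rho$-polar set is $\rho'$-polar, and $\mu\ll\rho$ if $E_\mu\ll\rho$.
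\end{definition}

Let $\rho_1,\rho_2$ be generated by analytic sets $\cM_1,\cM_2$. For a Borel set $A$, put
\[
\cL_i(A)=\{\mu\in\fM(\Omega)\mid\mu(A)=1,\ \mu\le jP\text{ for some }j\in\mathbb N,\ P\in\cM_i\}.
\]
This set is analytic, since the relation $\mu\le jP$ is closed. Its elements satisfy $\mu\ll\rho_i$.

\begin{lemma}\label{nosplit}
If $A$ does not split, then $\cL_1(A)$ and $\cL_2(A)$ are nonempty, and every test $X$ satisfies
\[
\inf_{\nu\in\cL_2(A)}E_\nu[X]\le\sup_{\mu\in\cL_1(A)}E_\mu[X].
\]
\end{lemma}

\begin{proof}
If $A'\subset A$ is not $\rho_i$-polar, then $P(\cdot\mid A')\in\cL_i(A)$ for some $P\in\cM_i$. Taking $A'=A$ gives the first assertion. If the inequality failed, take $c$ strictly between its two sides. By the same observation, $A\cap\{X\ge c\}$ would be $\rho_1$-polar and $A\cap\{X<c\}$ would be $\rho_2$-polar. Then $A$ would split.
\end{proof}

Call a Borel set $\Gamma$ \emph{thick} if, for every probability measure $R$, some $R$-null subset of $\Gamma$ does not split. Thus (D) fails exactly when $\Omega$ is thick.

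\begin{lemma}\label{three}
If (D) fails, there are disjoint Borel sets $\Gamma_0,\Gamma_1,\Gamma$ such that $\Gamma_0$ and $\Gamma_1$ do not split and $\Gamma$ is thick.
\end{lemma}

\begin{proof}
Let $A$ be thick, and let $O$ be the union of all open sets $U$ such that $A\cap U$ splits. By the Lindel\"of property, $A\cap O$ splits. The complement of $O$ has at least two points, since otherwise a Dirac measure would show that $A$ is not thick. Take disjoint open neighborhoods $U,U'$ of two such points. Neither $A\cap U$ nor $A\setminus U\supset A\cap U'$ splits. One of these two sets is thick, for otherwise the average of the two corresponding measures would show that $A$ is not thick. Apply this first to $\Omega$ and then to the thick piece obtained.
\end{proof}

For nonempty $\cA,\cB\subset\fM(\Omega)$, denote the optimal power at level $\alpha$ by
\[
V(\cA,\cB)=\sup\Big\{\inf_{\nu\in\cB}E_\nu[X]\ \Big|\ X\in\cT,\ \sup_{\mu\in\cA}E_\mu[X]\le\alpha\Big\}\in[\alpha,1].
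\]
Two increasing sequences $(\cA_n),(\cB_n)$ of nonempty analytic sets \emph{have a gap} if
\begin{equation}\label{gap}
V\Big(\bigcup_n\cA_n,\bigcup_n\cB_n\Big)<\inf_nV(\cA_n,\cB_n).
\end{equation}
The main step is to find a gap inside every thick set. We first treat the case of many singular measures. The proof builds a Cantor set of such measures, in the spirit of \cite{BM}. The obstruction to Borel tests is related to Blackwell's \cite{Bla}.

\begin{lemma}\label{baire}
Let $\cW\subset\fM(\Omega)$ be analytic and contain uncountably many mutually singular measures. Then there are sequences of compact subsets $\cA_n,\cB_n$ of the convex hull of $\cW$ which have a gap.
\end{lemma}

\begin{proof}
Fix $k\in\mathbb N$ with $2/k<\min\{\alpha,1-\alpha\}$ and a continuous surjection $f:\NN\to\cW$. Choose an uncountable $S\subset\NN$ such that the $f(z)$, $z\in S$, are mutually singular. After removing countably many points, we may assume that $S$ has no isolated point.

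We construct continuous tests $g_n$ and, for the binary words $s$ of length $n$, disjoint clopen sets $U_s$ of diameter at most $2^{-n}$ which meet $S$. They will satisfy $U_{s0}\cup U_{s1}\subset U_s$ and
\begin{equation}\label{code}
|E_{f(z)}[g_n]-s_n|<1/k\quad\text{for }z\in U_s.
\end{equation}
Start with $U_\emptyset=\NN$. For each word $s$ of length $n-1$, choose distinct points $z_{s0},z_{s1}\in U_s\cap S$. The measures $\sum_sf(z_{s0})$ and $\sum_sf(z_{s1})$ are singular. By (\ref{ury}), some continuous test $g_n$ satisfies (\ref{code}) at all the chosen points. It then does so on small clopen neighborhoods of them, which we take as $U_{s0}$ and $U_{s1}$.

For $t\in\{0,1\}^{\mathbb N}$, let $\mu_t$ be the image under $f$ of the unique point of $\bigcap_nU_{t|n}$. The map $t\mapsto\mu_t$ is continuous, and $|E_{\mu_t}[g_n]-t_n|<1/k$. Let $\cA_n$ consist of the averages $\frac1k\sum_{j=1}^k\mu_{t^j}$ such that, for each $m\ge n$, at most one of $t^1_m,\dots,t^k_m$ equals $1$. Define $\cB_n$ in the same way, with at most one of them equal to $0$. These sets are nonempty, compact and increasing. The expectation of $g_n$ is at most $2/k$ on $\cA_n$ and at least $1-2/k$ on $\cB_n$. Hence the right side of (\ref{gap}) is at least $1-2/k>\alpha$.

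Now let $X$ be any test. The Borel function $u(t)=E_{\mu_t}[X]$ has a continuous restriction to a set $C=\bigcap_lO_l$, where the $O_l$ are open and dense. Fix $t^0\in C$ and $n\in\mathbb N$. Start with $k$ copies of the word $t^0|n$, and run through all pairs $(j,l)$ with $j\le k$. At step $(j,l)$, properly extend the $j$th word so that its cylinder lies in $O_l$, and pad the other words with zeros to the same length. In the limit we obtain $t^1,\dots,t^k\in C$ which agree with $t^0$ in the first $n$ places, and $\frac1k\sum_j\mu_{t^j}\in\cA_{n+1}$. Padding with ones gives instead an element of $\cB_{n+1}$. Letting $n\to\infty$ and using continuity on $C$, we get
\[
\inf_{\nu\in\bigcup\cB_n}E_\nu[X]\le u(t^0)\le\sup_{\mu\in\bigcup\cA_n}E_\mu[X].
\]
So the left side of (\ref{gap}) equals $\alpha$.
\end{proof}

In the remaining case we use the scheme of Choquet's capacitability theorem. Compare Mokobodzki's separation of orthogonal sets of measures, reported in \cite{Tal}.

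\begin{proposition}\label{key}
If $\Gamma$ is thick, there are sequences $(\cA_n),(\cB_n)$ which have a gap, whose members consist of measures carried by $\Gamma$, and such that $\mu\ll\rho_1$ for $\mu\in\cA_n$ and $\nu\ll\rho_2$ for $\nu\in\cB_n$.
\end{proposition}

\begin{proof}
Take continuous surjections $f_i:\NN\to\cL_i(\Gamma)$, and put
\begin{align*}
\mathcal C_i&=\Big\{\int f_i(z)\,\pi(dz)\ \Big|\ \pi\in\fM(\NN)\Big\},\\
\cW&=\{\mu\in\fM(\Omega)\mid\mu\le jP,\ \mu\le jQ\text{ for some }j\in\mathbb N,\ P\in\mathcal C_1,\ Q\in\mathcal C_2\}.
\end{align*}
The mixture depends continuously on $\pi$, so these sets are analytic. Each $\mu\in\cW$ is carried by $\Gamma$ and satisfies both $\mu\ll\rho_1$ and $\mu\ll\rho_2$. Choose a maximal family of mutually singular elements of $\cW$. If it is uncountable, Lemma \ref{baire} finishes the proof.

Suppose it is countable, possibly empty, and let the probability measure $R$ dominate it. Since $\Gamma$ is thick, some $R$-null set $N\subset\Gamma$ does not split. By maximality, no element of $\cW$ is carried by $N$. Consequently,
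\begin{equation}\label{orth}
P\in\mathcal C_1,\quad Q\in\mathcal C_2,\quad P(N)=Q(N)=1\quad\Longrightarrow\quad P\perp Q,
\end{equation}
since otherwise $P\wedge Q$, normalized, would be such an element.

The Borel set $\{z\mid f_i(z)(N)=1\}$ is mapped by $f_i$ onto $\cL_i(N)\neq\emptyset$. Write it as $h_i(\NN)$ with $h_i$ continuous, and put $\varphi_i=f_i\circ h_i$. For nonempty $F\subset\NN$, let $v(F)=V(\varphi_1(F),\varphi_2(F))$. Then $v$ is nonincreasing in $F$, and $v(\NN)=\alpha$ by Lemma \ref{nosplit}. For a finite sequence $s=(s_1,\dots,s_l)$ of natural numbers, possibly empty, put
\[
F_s=\{z\in\NN\mid z_1\le s_1,\dots,z_l\le s_l\}.
\]
Note that $F_{(s,n)}\uparrow F_s$ as $n\to\infty$. It suffices to find $s$ with $v(F_s)<\inf_nv(F_{(s,n)})$, for then $\cA_n=\varphi_1(F_{(s,n)})$ and $\cB_n=\varphi_2(F_{(s,n)})$ are as required.

Suppose there is no such $s$, and fix $c\in(\alpha,1)$. By induction we obtain $\sigma\in\NN$ with
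\begin{equation}\label{small}
v(F_{\sigma|n})<c\quad\text{for all }n.
\end{equation}
The set $\Sigma=\bigcap_nF_{\sigma|n}$ is compact. For $\pi=(\pi_1,\pi_2)\in\fM(\Sigma)^2$ and a continuous test $g$, set
\[
\Phi(\pi,g)=\int E_{\varphi_1(z)}[g]\,\pi_1(dz)+\int E_{\varphi_2(z)}[1-g]\,\pi_2(dz).
\]
The mixture $\int\varphi_i\,d\pi_i$ belongs to $\mathcal C_i$ and is carried by $N$. By (\ref{orth}) and (\ref{ury}), $\inf_g\Phi(\pi,g)=0$ for each $\pi$. The function $\Phi$ is affine in each variable, and continuous in $\pi$ on a compact convex set. Fan's minimax theorem \cite{Fan} gives
\[
\inf_g\max_\pi\Phi(\pi,g)=\max_\pi\inf_g\Phi(\pi,g)=0.
\]
Hence there is a continuous test $g$ such that the open set
\[
U=\{z\mid E_{\varphi_1(z)}[g]<\alpha,\ E_{\varphi_2(z)}[g]>c\}
\]
contains $\Sigma$. Then $U$ contains some $F_{\sigma|n}$. Otherwise, points $z^n\in F_{\sigma|n}\setminus U$ would have, by diagonal extraction, a subsequence converging to a point of $\Sigma\setminus U$. For this $n$ the test $g$ shows that $v(F_{\sigma|n})\ge c$, contrary to (\ref{small}).
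\end{proof}

We are ready for our second main result.

\begin{theorem}\label{converse}
Let $\rho_1,\rho_2$ be analytic sublinear expectations on a Polish space, and fix $\alpha\in(0,1)$. The following are equivalent.

(a) The pair $(\rho_1,\rho_2)$ satisfies (D).

(b) For all analytic $\rho_1'\ll\rho_1$ and $\rho_2'\ll\rho_2$, Problem \ref{prob} for $(\rho_1',\rho_2')$ has an optimal test.

(c) For all analytic $\rho_1'\ll\rho_1$ and $\rho_2'\ll\rho_2$, formula (\ref{dual}) holds for $(\rho_1',\rho_2')$.
\end{theorem}

\begin{proof}
Condition (D) passes from $(\rho_1,\rho_2)$ to $(\rho_1',\rho_2')$. So (a) implies (b) and (c) by Theorem \ref{exist}.

Suppose that (D) fails. Take $\Gamma_0,\Gamma_1,\Gamma$ from Lemma \ref{three} and $(\cA_n),(\cB_n)$ from Proposition \ref{key}. Choose $\beta$ strictly between the two sides of (\ref{gap}), so that $\alpha<\beta<1$. There are tests $X_n$ whose expectation is at most $\alpha$ on $\cA_n$ and at least $\beta$ on $\cB_n$.

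\emph{Failure of (c).} Let $\rho_1'$ and $\rho_2'$ be generated by $\bigcup\cA_n$ and $\bigcup\cB_n$. Their optimal Type II error is strictly larger than $1-\beta$. Let $(\lambda,\mu)$ belong to the corresponding set $\mathcal D$. Choose convex combinations $Y_n$ of $\{X_k\mid k\ge n\}$ which converge $\mu$-a.e. Fatou's lemma, applied to each generating measure, gives $\rho_1'(\liminf Y_n)\le\alpha$ and $\rho_2'(1-\limsup Y_n)\le1-\beta$. Hence
\[
\mu(\Omega)=E_\mu[\liminf Y_n]+E_\mu[1-\limsup Y_n]\le\lambda\alpha+1-\beta.
\]
So the right side of (\ref{dual}) is at most $1-\beta$, and (\ref{dual}) fails.

\emph{Failure of (b).} Put
\[
\cA_*=(1-\alpha)\cL_1(\Gamma_0)+\alpha\cL_1(\Gamma_1),\qquad\cB_*=(1-\beta)\cL_2(\Gamma_0)+\beta\cL_2(\Gamma_1).
\]
This time let $\rho_1'\ll\rho_1$ and $\rho_2'\ll\rho_2$ be generated by the analytic sets
\begin{equation}\label{fam}
\bigcup_n\big[(1-2^{-n})\cA_*+2^{-n}\cA_n\big]\quad\text{and}\quad\bigcup_n\big[(1-2^{-n})\cB_*+2^{-n}\cB_n\big].
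\end{equation}
The test $\hat X_n=I_{\Gamma_1}+X_nI_\Gamma$ has expectation $\alpha$ on $\cA_*$ and $\beta$ on $\cB_*$. Treating the indices up to $n$ and beyond $n$ separately, we find
\[
\rho_1'(\hat X_n)\le\alpha+2^{-n},\qquad\rho_2'(1-\hat X_n)\le1-\beta+2^{-n}.
\]
Multiplying $\hat X_n$ by $\alpha/(\alpha+2^{-n})$ shows that the optimal Type II error at level $\alpha$ is at most $1-\beta$.

For any test $X$, put
\[
a=\sup_{\mu\in\cA_*}E_\mu[X],\qquad b=\inf_{\nu\in\cB_*}E_\nu[X],\qquad s_j=\sup_{\mu\in\cL_1(\Gamma_j)}E_\mu[X].
\]
Then $a=(1-\alpha)s_0+\alpha s_1$, and $b\le(1-\beta)s_0+\beta s_1$ by Lemma \ref{nosplit}. Thus
\begin{equation}\label{ab}
b-a\le(\beta-\alpha)(s_1-s_0)\le\beta-\alpha.
\end{equation}
Letting $n\to\infty$ in (\ref{fam}) also gives $a\le\rho_1'(X)$ and $1-b\le\rho_2'(1-X)$.

Suppose $X$ is optimal. Then $a\le\alpha$ and $b\ge\beta$, so (\ref{ab}) forces $a=\alpha$ and $b=\beta$. For every $n$, $\mu\in\cA_n$ and $\nu\in\cB_n$, it follows that
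\[
(1-2^{-n})\alpha+2^{-n}E_\mu[X]\le\alpha,\qquad(1-2^{-n})\beta+2^{-n}E_\nu[X]\ge\beta.
\]
Hence $V(\bigcup\cA_n,\bigcup\cB_n)\ge\beta$, contrary to the choice of $\beta$. So no optimal test exists.
\end{proof}

The next example shows that weak compactness is no substitute for (D). For Borel tests, it confirms the suspicion expressed after Theorem 1.5 of \cite{LRR}, even in the setting of Theorem 1.8 there.

\begin{example}
Let $\Omega$ be the Cantor set $\Gamma$ together with two isolated points $e_0,e_1$, and let $\cM_1=\cM_2=\fM(\Omega)$. Apply Lemma \ref{baire} to the Dirac measures on $\Gamma$, and form the families (\ref{fam}) with $\Gamma_j=\{e_j\}$. Now $\cA_*$ and $\cB_*$ are singletons. Adding them makes the two families compact without changing $\rho_1',\rho_2'$. The closed convex hulls of these compact families consist of their mixtures, so they also generate $\rho_1',\rho_2'$.

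We thus have two convex weakly compact hypotheses on a compact metric space with no optimal test at level $\alpha$. Their minimax risk $\inf_{X\in\cT}[\rho_1'(X)+\rho_2'(1-X)]$ equals $\alpha+1-\beta$, by (\ref{ab}) and the tests $\hat X_n$. It is not attained either. Indeed, a minimizer would have $s_0=0$, $s_1=1$ and $\rho_1'(X)=a=\alpha$, and so would be an optimal test.
\end{example}

Finally, we consider $G$-expectations, represented as in \cite{DHP}, and allow an uncertain drift.

\begin{example}\label{exG}
Let $\Omega=C([0,1])$ and let $W$ be a Brownian motion with its natural filtration. For $i=1,2$, let $D_i\subset\mathbb R$ and $\Theta_i\subset(0,\infty)$ be compact intervals, with $\Theta_i$ of positive length. Let $\cM_i$ consist of the laws of
\[
\int_0^\cdot b_t\,dt+\int_0^\cdot\theta_t\,dW_t,
\]
where $(b,\theta)$ is progressively measurable with values in $D_i\times\Theta_i$. These controls form a closed subset of a separable $L^2$-space, and the law depends continuously on them. So $\cM_i$ is analytic. Distinct constant volatilities give singular laws. Hence neither family is dominated, and (H1) fails by Remark \ref{H1dom}.

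Suppose $\Theta_1\cap\Theta_2$ has at most one point, say $\max\Theta_1\le\sigma\le\min\Theta_2$. Let $q$ be the quadratic variation at time $1$, defined as the upper limit along dyadic partitions. Then $\{q>\sigma^2\}$ is $\rho_1$-polar and $\{q<\sigma^2\}$ is $\rho_2$-polar. On $\{q=\sigma^2\}$ we have $\theta_t=\sigma$ for almost all $t$, so the process coincides with $\int_0^\cdot b_t\,dt+\sigma W$. Let $R$ be the law of $\sigma W$. Girsanov's theorem and the Cauchy-Schwarz inequality give a constant $C$ such that
\[
\rho_1(I_{A\cap\{q=\sigma^2\}})\le C\sqrt{R(A)}\quad\text{for all }A.
\]
Thus (H1$'$) holds with $B_n=A_n\cap\{q\ge\sigma^2\}$. By Proposition \ref{H1D} and Theorem \ref{exist}, optimal tests exist at every level. Corollary \ref{ca} characterizes them.

Suppose instead that $\Theta_1\cap\Theta_2$ has positive length. The laws of $\sigma W$, $\sigma\in\Theta_1\cap\Theta_2$, are mutually singular. By the Cameron-Martin theorem, they vanish on every set that splits. Under (D) they would all be absolutely continuous with respect to $R$, which is impossible. Therefore statements (b) and (c) of Theorem \ref{converse} hold exactly when the two volatility intervals have at most one common point.
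\end{example}

\end{document}
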